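# SUPERPOLYNOMIALLY LONG HOMOTOPY PATHS FOR A CLASS OF DENSE GAUSSIAN SYSTEMS $f(x)=0$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider the equations $f_i(x)=\varphi(x_i)+(Wx)_i-b_i=0$, $1\le i\le n$. Here $W$ is a symmetric Gaussian matrix with entries of variance of order $1/n$, $b$ is a standard Gaussian vector, and $\varphi$ is a fixed polynomial of odd degree at least three with positive leading coefficient. Suppose that $\varphi$ has a real critical point, as $t^3$ does. Start the path $f(x)=\lambda f(x^0)$ at $x^0=(R,\dots,R)$ with $R\ge n$. With probability tending to one, the convergence conditions of Garcia and Gould hold, and yet the length of the path and its number of reversals both exceed $\exp(n^{1/6-\varepsilon})$. So does the number of pivots, if the simplices have diameter at most $n^{-2}$. The same holds when $W$ has independent Gaussian entries, provided that $\varphi$ is not monotone.

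## 1. INTRODUCTION

We study the work needed to

$$\text{solve } f(x)=0,\quad f:R^n\to R^n,\quad\text{by following the path } f(x)=\lambda f(x^0)$$

from $\lambda=1$ to $\lambda=0$. This is the global Newton path of Branin [4] and Smale [15]. Garcia and Gould [6] follow it with a scalar labelling. They prove convergence when $x^0$ is nondegenerate, is the only preimage of $f(x^0)$, and the preimage of the segment $[0,f(x^0)]$ is compact. They also observe that $\|f\|$ decreases along the path if $f$ is one-to-one on it. Their theorem does not say how long the path is, or how far from monotone, for a typical system.

The worst case is known to be exponential [7], [9], [14]. In particular, Goldberg, Papadimitriou and Savani [7] construct homotopies with exponentially many reversals. The best known results on dense random data point the other way. The lexicographic Lemke algorithm takes $O(n^2)$ steps on average in sign-invariant models [18]. Suitable homotopies solve complex Gaussian polynomial systems in average polynomial time [2], [11], and Armentano and Shub [1] ask whether the complex Newton path does so too. Megiddo [12] found an exponential expected number of complementary cones along a ray. That count includes components which the algorithm never visits, so it gives no lower bound on the work. We know of no earlier superpolynomial lower bound for the path actually followed on a dense Gaussian ensemble.

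In this paper we prove such a bound for the real systems $\varphi(x)+Wx=b$, with a distant starting point on the diagonal. The polynomial $\varphi$ must have a real critical point if $W$ is symmetric, and must be nonmonotone if $W$ has independent entries. The bound holds for any fixed coupling strength, however small. It applies to every curve that stays close to the path, so it does not depend on the labelling, the triangulation or the step rule. For weak symmetric coupling the condition on $\varphi$ is sharp: without a critical point the path is monotone.

The proof examines the first stage of the path at which about $n^{1/3}$ coordinates are small while almost all others are large. Eliminating the large coordinates leaves one scalar equation for each small one, with an error of about $n^{-1/6}$ that is uniform over the states of all the small coordinates. Each scalar equation has a fold. About $n^{1/6}$ of these folds are nested, and each triples the number of passes.

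Several ingredients are borrowed. Forced retracing is familiar from the mountain climbing problem [8]. Ferrari, Mungan and Terzi [5] relate the nesting of independent hysteresis loops to increasing subsequences. The term that creates a fold when $\varphi(t)=t^3$ is the Onsager reaction term of spin glass theory [17]. That it produces double wells was observed in physics by Kühn and Horstmann [10]. Deleting one row and column, as in Lemma 2, is the usual cavity argument of that subject.

## 2. DESCRIPTION OF THE SYSTEMS AND THE REDUCTION TO SCALAR EQUATIONS

Fix $\sigma>0$, $\rho\in[-1,1]$, and a real polynomial $\varphi$ of odd degree $D\ge3$ with positive leading coefficient. Let $W$ be a centered Gaussian $n\times n$ matrix with

$$E\,W_{ij}W_{kl}=\frac{\sigma^2}{n}(\delta_{ik}\delta_{jl}+\rho\,\delta_{il}\delta_{jk}). \tag{1}$$

Thus $\rho=0$ gives independent entries and $\rho=1$ gives the Gaussian orthogonal ensemble. Let $b$ be an independent standard Gaussian vector, and put

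$$f(x)=\varphi(x)+Wx-b,$$

where $\varphi$ acts on each coordinate. We assume the following condition.

**(F)** Either $\min\varphi'<0$, or $\min\varphi'=0$ and $\rho>0$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf 1$ for a vector of ones, and $\bar x=\frac1n\sum_jx_j$. Fix $0<\varepsilon<\nu\le1/6$. A *tracking curve* is a continuous curve $(x(t),h(t))$ in $R^n\times R$, $0\le t\le1$, such that

$$\|f(x(t))-h(t)\mathbf 1\|\le n^{-\nu},\qquad h(0)\ge n,\qquad h(1)\le2 .$$

Throughout, $n$ is large, and "with high probability" means with probability tending to one. The positive constants $c,C$ depend only on $\varphi,\sigma,\rho,\nu,\varepsilon$. Standard facts (A1)–(A4) are stated in the Appendix.

Since $t\varphi(t)\ge ct^{D+1}-C$, an inner product with $x$ and Jensen's inequality give

$$\|x\|\le C\sqrt n\,\bigl(1+n^{-1/2}\|\varphi(x)+Mx+\mu x\|\bigr)^{1/D} \tag{2}$$

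for every matrix $M$ of bounded norm and every $\mu\ge0$.

The first lemma separates the row sums of $W$ from the rest of the matrix.

**Lemma 1.** On a larger probability space there are a matrix $V$ with the law of $W$, a vector $g$ with independent $N(0,\sigma^2)$ entries, and a linear functional $\ell$, such that $V,g,b$ are independent and

$$Wx=V(x-\bar x\mathbf 1)+\bar x\,g+\ell(x)\mathbf 1\quad\text{for all }x.$$

With high probability, $\|W\|,\|V\|\le5\sigma$ and $\|g\|,\|b\|\le C\sqrt n$. Moreover $|\ell(x)|\le C\|x\|/\sqrt n$, and all of $|g_i|$, $|b_i|$, $\sqrt n|V_{ij}|$ are at most $C\sqrt{\log n}$.

*Proof:* Let $P=I-\mathbf 1\mathbf 1^T/n$. The covariance (1) is the same in every orthonormal basis. Using a basis that starts with $\mathbf 1/\sqrt n$, we see that $PWP$ and $PW\mathbf 1$ are independent, and that $PW\mathbf 1$ has covariance $\sigma^2P$.

Hence $PW$ has the law of $PM$, where $M=VP+g\mathbf 1^T/n$. Couple them so that $PW=PM$, independently of $b$, and set $\ell(x)=\mathbf 1^T(W-M)x/n$. The bounds follow from (A1) and Gaussian tail estimates. ■

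We assume these bounds from now on. Put

$$\theta=\varepsilon/5<1/30,\qquad \gamma=\sigma\sqrt{\tfrac43\log n},\qquad\text{so that}\quad e^{-\gamma^2/2\sigma^2}=n^{-2/3}.$$

Let $r_0$ be the largest root of $\varphi(r)=\gamma r$, and let $r_1=n^{3/(5(D-1))}$. Our parameter $r$ ranges over $\mathcal I=[r_0-1,r_1]$, and we write $\kappa=r^{D-1}$. Note that $r_0\to\infty$, and that $\kappa$ is of order $\gamma$ when $|r-r_0|\le1$.

Split the indices into

$$S=\{i: g_i>(1-\theta)\gamma\}\quad\text{and its complement }B.$$

Put $m=|S|$ and $\delta=m/\sqrt n$. Each index lies in $S$ independently, with probability $\pi_0=n^{-\frac23(1-\theta)^2+o(1)}$. So with high probability $m\ge n\pi_0/2$ and, for all $r\in\mathcal I$,

$$n^{-1/6}\le\delta\le n^{-1/6+2\theta},\qquad m/n\le1/\kappa,\qquad \sqrt{\log n}\le C\kappa,\qquad r^2\le\kappa. \tag{3}$$

We first solve the equations in $B$ by themselves. For $u\in R^B$ we still write $\bar u=\frac1n\sum_ju_j$, and we put $Qu=u-\bar u\mathbf 1$. Then $\|Q\|\le1$ and $Q\mathbf 1=(m/n)\mathbf 1$. Let $\varphi_r$ equal $\varphi$ on $[\theta r,\infty)$ and continue along the tangent line below $\theta r$. Define

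$$\Phi_r(u)=\varphi_r(u)+Nu-b_B-\varphi(r)\mathbf 1,\qquad Nu=V_{BB}Qu+\bar u\,g_B .$$

Since $\varphi_r'\ge c\kappa$ and $\|N\|\le C$, the map $\Phi_r$ is strongly monotone. It has a unique zero $X=X(r)$, and

$$\|u-\tilde u\|\le C\kappa^{-1}\|\Phi_r(u)-\Phi_r(\tilde u)\|. \tag{4}$$

Let $\Lambda=D\Phi_r(X)^{-1}$, so that $\|\Lambda\|\le C/\kappa$, and let $\chi=\frac1n\operatorname{tr}(Q\Lambda)$. These objects depend only on $r$, $S$, $V_{BB}$, $g_B$ and $b_B$. Primes on them denote derivatives in $r$.

**Lemma 2.** With high probability $X$ is smooth on $\mathcal I$, and for all $r\in\mathcal I$ and $j\in B$,

$$3\theta r\le X_j\le Cr,\qquad \|X-r\mathbf 1\|\le\frac{Cr\sqrt n}{\kappa},\qquad \|X'-\mathbf 1\|\le\frac{C\sqrt n}{\kappa},$$

$$\chi=\frac{1+O(1/\kappa)}{\varphi'(r)},\qquad |\chi'|\le\frac{C}{\kappa r}.$$

*Proof:* We have $\|\Phi_r(r\mathbf 1)\|\le Cr\sqrt n$, so (4) gives the bound on $\|X-r\mathbf 1\|$.

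Condition on $g$ and $b$, and fix $r$ and $j$. Replace row $j$ and column $j$ of $V_{BB}$ by zeros, and let $Y$ be the zero of the resulting map. It also satisfies $\|Y-r\mathbf 1\|\le Cr\sqrt n/\kappa$. By (3),

$$\bar Y=r+O(r/\kappa),\qquad \|QY\|\le Cr\sqrt n/\kappa. \tag{5}$$

Equation $j$ for $Y$ reads

$$\varphi_r(Y_j)=\varphi(r)-rg_j+O(\kappa).$$

As $-C\kappa\le g_j\le(1-\theta)\gamma$, the right side lies between $\frac\theta2\varphi(r)$ and $C\varphi(r)$. Since $(\theta/2)^{1/D}>4\theta$, we obtain $4\theta r\le Y_j\le Cr$.

Now restore the row and the column. The row is independent of $Y$. By (3) and (5), its product with $QY$ is $O(r)$, except with probability $n^{-10}$. The column contributes a vector of norm at most $C|(QY)_j|\le Cr$. Hence $\|\Phi_r(Y)\|\le Cr$, and (4) gives $\|X-Y\|\le Cr/\kappa=o(1)$.

Apply this for all $j$ and for all $r$ in a grid of spacing $n^{-3}$. By (4), $X$ is $C\sqrt n$-Lipschitz in $r$, so the bounds on $X_j$ hold throughout $\mathcal I$. Near $X$ we therefore have $\varphi_r=\varphi$, and $X$ is smooth by the implicit function theorem.

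Differentiation gives $X'=\varphi'(r)\Lambda\mathbf 1$. Put $G=\varphi'(r)I-\operatorname{diag}\varphi'(X)-N$, so that $\varphi'(r)\Lambda-I=\Lambda G$. Since $|\varphi''|\le C\kappa/r$ on $[0,Cr]$, both $\|G\mathbf 1\|$ and the Frobenius norm of $G$ are at most $C\sqrt n$. This gives the estimates for $X'$ and $\chi$. Finally,

$$\Lambda'=-\Lambda\operatorname{diag}(\varphi''(X_j)X_j')\Lambda\quad\text{and}\quad\sum_j|X_j'|\le Cn$$

give the estimate for $\chi'$. ■

Define the *reaction coefficient*

$$A(r)=\rho\sigma^2\chi(r).$$

**Lemma 3.** With high probability the following hold for all $r\in\mathcal I$, all $i,l\in S$ and all $z\in[-1,1]^S$:

(a) $\|\Lambda V_{BS}z\|_4^2\le C\delta/\kappa^2$;

(b) $|(V_{SB}Q\Lambda V_{BS}-AI)_{il}|\le Cn^{-1/2}$;

(c) $|(V_{SB}QX)_i|\le Cr$ and $|(V_{SB}QX')_i|\le C$.

*Proof:* Condition on $g$, $b$ and $V_{BB}$. This fixes $X$ and $\Lambda$ and does not change the law of $(V_{BS},V_{SB})$. Fix $r$.

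(a) For $z\in\{-1,1\}^S$ we have $V_{BS}z=\sigma\sqrt{m/n}\,\xi$ with $\xi$ standard Gaussian. The function $\|\Lambda\xi\|_4$ is $\|\Lambda\|$-Lipschitz and has mean at most $(3n)^{1/4}\|\Lambda\|$. By (A2) it is at most $Cn^{1/4}/\kappa$, except with probability $e^{-2\sqrt n}$. There are $2^m\le2^{\sqrt n}$ choices of $z$, and convexity extends the bound to the cube.

(b) By (1), the mean of $V_{SB}Q\Lambda V_{BS}$ is $AI$. Each entry is a quadratic form in standard Gaussian variables. The matrix of this form has operator norm at most $C/(\kappa n)$ and Frobenius norm at most $C/(\kappa\sqrt n)$. By (A3) and (3), the stated bound fails with probability at most $n^{-10}$.

(c) The two quantities are centered Gaussian variables. By Lemma 2 and (3), their standard deviations are at most $Cr/\kappa$ and $C/\kappa$. Each bound again fails with probability at most $n^{-10}$.

Take a union bound over the indices and the grid. We have $\|\Lambda'\|\le C\sqrt n$ and $\|X''\|\le Cn$. So the expressions inside the norms change by $O(n^{-2})$ between grid points, which is negligible. ■

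For $i\in S$ define

$$Z_i(r)=\zeta_i(r)+b_i-g_i\bar X(r),\qquad \zeta_i(r)=\varphi(r)-(V_{SB}QX)_i-A\bar X .$$

**Lemma 4.** Suppose that (3) and the conclusions of Lemmas 1–3 hold. Every tracking curve has a subarc on which $h-\ell(x)=\varphi(r)$, where $r$ moves continuously within $\mathcal I$ from $r_1$ to $r_0-1$. At every point of this subarc,

$$\|x_B-X(r)\|\le C\sqrt m,\qquad \|x_S\|_\infty\le Cr, \tag{6}$$

$$|\varphi(x_i)-A(r)x_i-Z_i(r)|\le C(n^{-\nu}+r\kappa\delta)\qquad(i\in S). \tag{7}$$

*Proof:* By (2), $|\ell(x)|\le C(1+|h|)^{1/D}$. Hence $h-\ell(x)$ starts above $n/2>\varphi(r_1)$, and it is bounded when $h=2$. Since $\varphi$ is increasing on $\mathcal I$, the subarc exists. On it,

$$\|\varphi(x)+V(x-\bar x\mathbf 1)+\bar xg-b-\varphi(r)\mathbf 1\|\le n^{-\nu}. \tag{8}$$

By (2) again, $\|x\|\le Cr\sqrt n$, and so $|\bar x|\le Cr$.

Let $C_1\ge2$ be a constant to be chosen. Call a point *tame* if $x_j\ge\theta r$ on $B$ and $|x_i|\le C_1r$ on $S$. At $r=r_1$, (8) gives $|\varphi(x_j)-\varphi(r)|\le Cr\sqrt n=o(\varphi(r))$ for every $j$. So the first point of the subarc is tame.

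Consider any tame point. Put $u=x_B$ and $z=x_S-\bar x\mathbf 1$. Then $\|z\|_\infty\le Cr$ and $|\bar x-\bar u|\le Crm/n$. The rows $B$ of (8) give

$$\|\Phi_r(u)+V_{BS}z\|\le n^{-\nu}+Cr\delta .$$

Let $v=-\Lambda V_{BS}z$. By Lemma 3(a), $\|v\|_4^2\le C\delta r^2/\kappa^2$, and in particular $\|v\|_\infty=o(1)$. Taylor's formula gives

$$\|\Phi_r(X+v)+V_{BS}z\|\le C(\kappa/r)\|v\|_4^2\le C\delta .$$

Therefore, by (4),

$$\|u-X-v\|\le C(n^{-\nu}+\delta). \tag{9}$$

It follows that $x_j\ge2\theta r$ on $B$. Since $\|v\|\le Cr\sqrt m/\kappa$, we also obtain (6), and with it $|\bar x-\bar X|\le C\delta$.

Now take row $i\in S$ of (8). By Lemma 1 and (3),

$$(V_{SS}z)_i=O(r\kappa\delta),\qquad \bar xg_i=\bar Xg_i+O(\kappa\delta).$$

By (9), the vector $u-\bar x\mathbf 1$ differs from $QX+Qv$ by $O(n^{-\nu}+r\delta)$ in norm. By Lemma 3(b),

$$(V_{SB}Qv)_i=-Az_i+O(r\delta)=-A(x_i-\bar X)+O(r\delta).$$

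Substituting these into row $i$ proves (7).

Finally, $|Z_i|\le Cr\kappa$ with a constant independent of $C_1$, and the right side of (7) is $o(r\kappa)$. Hence $|x_i|\le C_2r$ on $S$ for large $n$, with $C_2\ge1$ independent of $C_1$. Choose $C_1=2C_2$.

Every tame point now satisfies the defining inequalities strictly. The tame points thus form a nonempty, open and closed part of the subarc, which must be all of it. ■

## 3. THE LENGTH OF THE PATH

We now restrict attention to $|r-r_0|\le1$. There the right side of (7) is at most

$$\eta=n^{-\nu+3\theta}.$$

Put $\psi_r(y)=\varphi(y)-A(r)y$. The next lemma is the only place where (F) is used.

**Lemma 5.** For $|r-r_0|\le1$ there are continuously differentiable functions $p(r)<q(r)$ such that $w^+=\psi_r(p)$ and $w^-=\psi_r(q)$ have the following properties:

(a) $\psi_r\le w^+$ on $(-\infty,q]$, and $\psi_r\ge w^-$ on $[p,\infty)$;

(b) $w^+-w^-\ge(\log n)^{-C}$, and $w^\pm$ and their derivatives in $r$ are bounded in absolute value by $C$.

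*Proof:* Treat $A\in[-1,1]$ as a variable, and put $\psi(y)=\varphi(y)-Ay$. If $\psi$ is not monotone, the drop $\psi(p)-\psi(q)$ has a positive maximum over $p\le q$. It is attained at critical points $p<q$, which are bounded. Maximality gives (a). Choose the lexicographically first maximizer, which is a semialgebraic function of $A$.

If $\rho=0$, then $A(r)=0$ and $\varphi$ is not monotone, so we are done.

Otherwise, by Lemma 2, $A(r)$ has the sign of $\rho$ and has size of order $1/\gamma$. By (F), $\psi$ is not monotone for all small $A$ of that sign. By (A4), $p$ and $q$ are continuously differentiable for such $A$, and the drop is at least $|A|^C$. Since $p$ and $q$ are critical points, $dw^+/dA=-p$ and $dw^-/dA=-q$. The bound on $\chi'$ completes the proof. ■

Define

$$L=\varphi'(r_0)-\gamma,\qquad \Delta=\frac{w^+(r_0)-w^-(r_0)}{2L},\qquad k=\lfloor n^{\nu-4\theta}\rfloor,\qquad s=\frac{\Delta}{2k\gamma}.$$

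Then $L=(D-1+o(1))\gamma$ and $(\log n)^{-C}\le\Delta\le C/\gamma$. Also $s=n^{-\nu+4\theta+o(1)}>\eta$. For $0\le l\le k$ let

$$K_l=[\,r_0-\Delta+2ls,\ r_0+\Delta-2ls\,].$$

These intervals are nested, and $K_k$ has length at least $\Delta$. For $l\ge1$ define $\alpha_l$ and $\beta_l$ by

$$K_{l-1}=[\alpha_l-s,\ \beta_l+s],\qquad K_l=[\alpha_l+s,\ \beta_l-s].$$

Say that $i\in S$ *serves level* $l$ if both of the following hold for $r\in K_0$:

- $Z_i-w^-<-\eta$ when $r\le\alpha_l-s$, and $Z_i-w^->\eta$ when $r\ge\alpha_l+s$;
- $Z_i-w^+<-\eta$ when $r\le\beta_l-s$, and $Z_i-w^+>\eta$ when $r\ge\beta_l+s$.

**Lemma 6.** With high probability every level $1\le l\le k$ is served.

*Proof:* Condition on $V$, $S$, $g_B$ and $b_B$. This fixes $\zeta_i$, $\bar X$, $w^\pm$ and the intervals. It also decides whether the bounds on $m$ and the conclusions of Lemmas 2 and 3 hold, and we assume that they do. The pairs $(g_i,b_i)$, $i\in S$, remain independent. Each has its original law conditioned on $g_i>(1-\theta)\gamma$.

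By Lemmas 2 and 3(c), on $K_0$ we have

$$\zeta_i=\gamma r_0+O(r_0),\qquad \zeta_i'=\varphi'(r_0)+O(1),$$

$$\bar X=r_0+O(r_0/\gamma),\qquad \bar X'=1+O(1/\gamma).$$

Fix $i$ and $l$. Let $(g^*,b^*)$ be the value of $(g_i,b_i)$ that solves the two linear equations

$$Z_i(\alpha_l)=w^-(\alpha_l),\qquad Z_i(\beta_l)=w^+(\beta_l).$$

Subtract them and divide by $\beta_l-\alpha_l=2\Delta(1+O(1/\gamma))$. By Lemma 5(b), this yields

$$\varphi'(r_0)-g^*(1+O(1/\gamma))=L+O(1).$$

Hence $g^*=\gamma+O(1)$. The first equation then gives $b^*=O(r_0)$.

Suppose that $|g_i-g^*|\le s$ and $|b_i-b^*|\le s$. Then the two equations hold with errors at most $2r_0s\le\gamma s/2$. Also $(Z_i-w^\pm)'=L+O(1)\ge\gamma$ on $K_0$. As $\gamma s/2>\eta$, the index $i$ serves level $l$.

This square of values lies in the region $g_i>(1-\theta)\gamma$. Since $r_0^2\le C\gamma$, its conditional probability is at least

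$$\pi_0^{-1}s^2\exp\bigl(-\gamma^2/2\sigma^2-C\gamma\bigr)=\pi_0^{-1}s^2n^{-2/3-o(1)}.$$

There are at least $n\pi_0/2$ independent trials, and $n^{1/3}s^2\ge n^{8\theta-o(1)}$ because $\nu\le1/6$. So the probability that some level is not served is at most $k\exp(-n^{8\theta-o(1)})$. ■

A *sweep* of an interval $K$ is a piece of the subarc of Lemma 4 on which $r$ stays in $K$ and moves from one end of $K$ to the other.

**Lemma 7.** If level $l$ is served, each sweep of $K_{l-1}$ contains three successive sweeps of $K_l$. Their directions alternate, and the first has the direction of the given sweep.

*Proof:* Let $i$ serve level $l$. Reversing time if necessary, assume that the sweep is downward. By (7), $|\psi_r(x_i)-Z_i(r)|\le\eta$ throughout.

At the start $r=\beta_l+s$. So $\psi_r(x_i)>w^+$, and $x_i>q$ by Lemma 5(a). At the end, in the same way, $x_i<p$. By continuity there are times $t_1<t_2$ with $x_i=q$ at $t_1$ and $x_i=p$ at $t_2$.

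At $t_1$ we have $Z_i-w^-\le\eta$, which forces $r<\alpha_l+s$. At $t_2$ we have $Z_i-w^+\ge-\eta$, which forces $r>\beta_l-s$. Thus $r$ is successively above $K_l$, below it, above it, and below it. ■

**Theorem 1.** Assume (F), and let $0<\varepsilon<\nu\le1/6$. With high probability every tracking curve has the following two properties. The curve $x(t)$ has length at least $\exp(n^{\nu-\varepsilon})$. There are successive time intervals over which $h$ alternately decreases and increases, with at least $\exp(n^{\nu-\varepsilon})$ of each kind.

*Proof:* The subarc of Lemma 4 contains a sweep of $K_0$. By Lemmas 6 and 7 it contains $3^k$ successive sweeps of $K_k$, in alternating directions.

Let $x$ and $\tilde x$ be the ends of one of them. By (6) and the estimate for $X'$,

$$\|x-\tilde x\|=(1+o(1))\sqrt n\,|K_k|+O(r_0\sqrt m)=(1+o(1))\sqrt n\,|K_k|\ge1 .$$

So the length is at least $3^k$.

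Over the same sweep, $\ell(x)$ changes by at most $C|K_k|$, while $\varphi(r)$ changes by at least $\gamma|K_k|$. Hence $h=\varphi(r)+\ell(x)$ changes in the direction of the sweep. Finally, $3^{k-1}\ge\exp(n^{\nu-\varepsilon})$. ■

## 4. MONOTONICITY, PIVOTS AND JACOBIAN INVARIANCE

We recall the labelling of [6]. Put

$$J=Df(x^0),\qquad d=J^{-1}f(x^0),\qquad \lambda_i(x)=[J^{-1}f(x)]_i/d_i .$$

A vertex $x$ can receive the label $i\le n$ only if $\lambda_i(x)=\min_j\lambda_j(x)$. The algorithm generates a chain of adjacent simplices, the first containing $x^0$, each of which carries all of the labels $1,\dots,n$.

**Theorem 2.** Assume (F), let $0<\varepsilon<1/6$, and put $T=\exp(n^{1/6-\varepsilon})$. With high probability the following hold for every starting point $x^0=R\mathbf 1$ with $R\ge n$.

(i) The hypotheses of the convergence theorem in [6] are satisfied. That is, $J$ is nonsingular, every $d_i\ne0$, the only preimage of $f(x^0)$ is $x^0$, and the preimage of $[0,f(x^0)]$ is compact.

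(ii) Every curve $f(x)=\lambda f(x^0)$ leading from $\lambda=1$ to $\lambda=0$ has length at least $T$. Along it, $\|f(x)\|$ alternately falls and rises at least $T$ times.

(iii) On any triangulation with simplices of diameter at most $n^{-2}$, a chain as above needs at least $T$ simplices to reach a point with $\|f\|_\infty\le1$.

(iv) If $R\ge n^3$, every curve $f(x)=\mu(x^0-x)$ leading from $\mu=\infty$ to $\mu=0$ has length at least $T$. This is the path of Merrill's method [13].

*Proof:* We use Theorem 1 with $\nu=1/6$, together with

$$f(x^0)=\varphi(R)\mathbf 1+O(R\sqrt n),\qquad J=\varphi'(R)I+W. \tag{10}$$

(i) By (10), $\|J\|\|J^{-1}\|\le2$ and $d_i=(1+o(1))R/D$ for all $i$. If $f(x)=f(x^0)$, then (2) gives $\|x\|\le CR\sqrt n$. Hence $|\varphi(x_j)-\varphi(R)|\le CR\sqrt n$, and so $x_j\ge R/2$ for all $j$. On that convex set $f$ is strictly monotone, so $x=x^0$. Compactness follows from (2).

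(ii) Put $h=\lambda\varphi(R)$, and take a subarc on which $h$ goes from $n$ to $2$ within $[2,n]$. There (10) gives

$$\|\lambda f(x^0)-h\mathbf 1\|\le Cn^{3/2}R^{-2}\le Cn^{-1/2}. \tag{11}$$

So the subarc is a tracking curve, and on it $\|f(x)\|$ is proportional to $h$.

(iii) Join $x^0$ to the final point by a polygon with one segment in each simplex. On it put $\lambda=\lambda_1(x)$ and $h=\lambda\varphi(R)$.

Let $\Omega$ be the diameter of the image under $f$ of a simplex of the chain. Each $\lambda_i$ varies on this simplex by at most $\omega=\|J^{-1}\|\Omega/\min_jd_j$. Since the labels $1$ and $i$ both occur, $|\lambda_i-\lambda_1|\le2\omega$ there. Consequently

$$\|f(x)-\lambda f(x^0)\|\le C\sqrt n\,\Omega\le Cn^{-3/2}(1+\|x\|_\infty)^{D-1}. \tag{12}$$

We also have $|\varphi(x_j)|\le\|f(x)\|_\infty+C\sqrt n(1+\|x\|_\infty)$. Apply this to the coordinate of largest absolute value. With (11) and (12), it gives $\|x\|_\infty\le Cn^{1/D}$ wherever $2\le h\le n$. The same bound holds at the final point.

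At all these points the right side of (12) is $O(n^{-1/2})$. Thus $h\le2$ at the final point, and by (11) the polygon contains a tracking curve. Its length is at least $T$, and each simplex contributes at most $n^{-2}$.

(iv) Put $h=\mu R$, and choose a subarc as in (ii). On it $f(x)+\mu x=h\mathbf 1$, so (2) gives $\|x\|\le Cn^{5/6}$. Hence $\|\mu x\|\le Cn^{-7/6}$, and the subarc is a tracking curve. ■

The path in (ii) does not change when $f$ is multiplied on the left by a nonsingular matrix. This is the Jacobian invariance of [6]. Here it means that no such preconditioner shortens the path, even one chosen with full knowledge of $W$ and $b$.

## 5. EXAMPLES

**Example I.** Let $f_i(x)=x_i^3+(Wx)_i-b_i$ with $\rho=1$. Without coupling, this system is strictly monotone. Theorem 2 applies for every $\sigma>0$. The folds in the proof come from $A(r)$, which has order $(\log n)^{-1/2}$, whereas every entry of $W$ is $O(\sqrt{\log n/n})$. They are therefore produced by the system as a whole.

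Approximate zeros are nevertheless easy to find. The map $f$ is the gradient of a coercive polynomial, whose values and Hessian are polynomially bounded near the sublevel set through the origin. So gradient descent from the origin reaches $\|f\|\le\tau$ in a number of steps polynomial in $n$ and $1/\tau$.

**Example II.** Let $f_i(x)=x_i^3-ax_i+(Wx)_i-b_i$, where $a>0$ and $W$ has independent entries. These are the equilibrium equations of a random network of bistable units, of the general kind studied in [16]. Theorem 2 applies for all $a,\sigma>0$.

**Example III.** Let $\min\varphi'>5\sigma$. With high probability $f$ is strongly monotone, hence one-to-one, and $\|f\|$ decreases along the whole path.

Together with Theorem 2, this settles the question of monotonicity for $\rho>0$ and weak coupling. For each $\varphi$ and all sufficiently small fixed $\sigma$, with high probability the path from $R\mathbf 1$, $R\ge n$, has no reversal if $\varphi$ has no real critical point. Otherwise it has at least $\exp(n^{1/6-\varepsilon})$ reversals.

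## Conclusion

Under condition (F), the global Newton path from a distant diagonal starting point is superpolynomially long for almost all systems in a dense Gaussian ensemble, although its convergence is guaranteed. The result is asymptotic, and we do not claim that the exponent $1/6$ is optimal. It does not cover methods that leave the path, such as restarts on a coarse mesh. Two cases remain open: $0<\min\varphi'\le5\sigma$ with $f$ not monotone, and $\min\varphi'=0$ with $-1<\rho\le0$.

## Appendix: Standard Facts

Facts (A1)–(A3) are in [19], and (A4) is in [3]. Here $\xi$ is a standard Gaussian vector and $c$ is an absolute constant.

(A1) An $n\times n$ matrix $\Gamma$ of independent standard Gaussian entries has $\|\Gamma\|\le3\sqrt n$ with probability at least $1-2e^{-cn}$. The matrix in (1) has the law of $\sigma n^{-1/2}(\Gamma\cos t+\Gamma^T\sin t)$ with $\sin2t=\rho$. So its norm is at most $5\sigma$ with at least that probability.

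(A2) If $F$ is $1$-Lipschitz, then $\Pr(|F(\xi)-EF(\xi)|>t)\le2e^{-ct^2}$.

(A3) (Hanson–Wright.) For a square matrix $H$ with Frobenius norm $\|H\|_F$,

$$\Pr(|\xi^TH\xi-\operatorname{tr}H|>t)\le2\exp\bigl(-c\min\{t^2/\|H\|_F^2,\ t/\|H\|\}\bigr).$$

(A4) A semialgebraic function $F$ on $(0,a)$ is continuously differentiable on some $(0,a')$. If it is positive, there is a constant $C$ such that $F(t)\ge t^C$ for all small $t>0$.
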